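# THE DIMENSION COST OF CERTIFIED CLUSTERING FROM ECHO AND SWAP TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum kernel methods usually compare states by Echo or SWAP tests. At a fixed threshold and gap, either test decides one edge of a fidelity graph with a constant number of repetitions. We show that their costs for certifying its connected components nevertheless differ polynomially. Consider $n$ pure states spanning at most $D$ dimensions, with all fidelities a fixed distance from the threshold, and suppose that only the one-bit outcomes of pair tests are available. For fixed risk, and for $n$ and $D$ above a constant, the optimal worst-case number of tests is

$$\widetilde\Theta\big(n\min\{n,D^2\}\big)\ \text{ with Echo},\qquad \widetilde\Theta\big(n\min\{n,D^3\}\big)\ \text{ with SWAP}.$$

Both lower bounds allow arbitrary adaptivity. The upper bounds need no sparsity, incoherence, or informative basis. They recover every fidelity to fixed additive accuracy, and their certificates remain valid when the dimension assumption is false. We count measurements only; the classical processing is not efficient.

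## 1 INTRODUCTION

Kernel clustering groups samples by their pairwise similarities. For quantum fidelity kernels, these similarities must be estimated from repeated measurements (Havlíček et al., 2019; Thanasilp et al., 2024). Treating each pair separately makes the cost quadratic in the number of samples.

Anonymous (2027) asks for less: a certificate for the connected components of the fidelity-threshold graph. Their algorithm, Q-Cert, uses $O(n\log(n/\delta))$ oracle calls on structured families with an informative single-state basis. Without such a basis, they prove an $\Omega(n^2)$ lower bound that treats Echo and SWAP alike. Their hard states span $\Theta(n)$ dimensions.

This leaves open what pair tests can achieve in smaller dimension. The fidelity matrix has rank at most $D^2$, so a test on one pair can carry evidence about other pairs. However, typical entries may be of order $1/D$ and are observed one noisy bit at a time, while one missed edge changes the partition. We determine how much evidence can be reused under these conditions. We make three contributions, all at a fixed threshold and gap.

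**Reusable evidence from pair tests.** We certify the partition with $\widetilde O(nD^2)$ Echo tests or $\widetilde O(nD^3)$ SWAP tests. For $D=O(\log n)$, both costs are near-linear. Q-Cert with a blind basis can still need every pair in this regime.

**Matching adaptive lower bounds.** Neither exponent can be reduced before the cost reaches $n^2$. The SWAP bound exceeds $n$ times the rank bound $D^2$ by a factor of about $D$. It rests on two nearly identical states that lie almost outside the span of the others but behave like ordinary states in tests against them.

**A separation between the tests.** At $D=n^{1/3}$, certification takes $\widetilde\Theta(n^{5/3})$ Echo tests and $\widetilde\Theta(n^2)$ SWAP tests. Up to logarithms, the quadratic barrier begins at dimension $n^{1/2}$ for Echo and $n^{1/3}$ for SWAP.

Apart from Anonymous (2027), the nearest work is Naveh et al. (2021), who complete low-rank quantum kernel matrices and study shot noise numerically. Echo is known to estimate a single small fidelity more precisely than SWAP. Our separation holds even though only constant additive accuracy is requested. Appendix C discusses other work and the origins of our tools.

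## 2 Task and Measurement Access

### 2.1 Clustering Task

The input consists of pure states $\rho_i=|\psi_i\rangle\langle\psi_i|$, $i\in[n]$, with fidelities $F_{ij}=\operatorname{Tr}(\rho_i\rho_j)$. The target is the component partition $\mathcal C_\tau(F)$ of the graph with edges $\{i,j\}$ for which $F_{ij}\ge\tau$.

Fix $0<\Delta<\min\{\tau,1-\tau\}$ and let $2\le D\le n$. An input is *admissible* if its span has dimension at most $D$ and $|F_{ij}-\tau|\ge\Delta$ for all $i\ne j$. The span is unknown and may lie in a much larger space.

### 2.2 Measurement Access and Certification

**Measurement access.** An Echo test on $(i,j)$ returns $\mathrm{Ber}(F_{ij})$. A SWAP test returns $\mathrm{Ber}((1+F_{ij})/2)$, which we record as a sign with mean $F_{ij}$. Each test uses fresh preparations and costs two oracle calls. Pairs may be chosen adaptively, and diagonal tests are simulated for free. Replacing a zero Echo outcome by a fair bit simulates SWAP, so access to both tests is equivalent to Echo access.

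**Certification objective and cost.** An algorithm certifies a partition or abstains. For $0<\delta\le1/4$, it is *reliable* if, on every admissible input, it terminates almost surely and its probabilities of incorrect certification and of abstention are each at most $\delta$. Let $C_{\rm Echo}(n,D)$ and $C_{\rm SWAP}(n,D)$ be the optimal worst-case expected numbers of tests of reliable algorithms on admissible inputs.

The notation $\widetilde O$ hides factors polynomial in $\log(n/\delta)$ and $1/\Delta$. Unmarked matrix norms are Frobenius norms, and $W^\perp=I-W$ for an orthogonal projector $W$.

## 3 Certification by Linear Proxies

We regard the $\rho_i$ as unit vectors in the real space of Hermitian matrices, with Gram matrix $F$. A *proxy* on an index set $A$ is a real combination $z=\sum_{k\in A}w_k\rho_k$. Its *load* is $|A|\,\|w\|_2^2$.

The method has three stages. A pilot proposes proxies, fresh tests check that they approximate the states, and a shared sample estimates all their inner products.

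### 3.1 Pilot Proposal

Put $\Lambda=\lceil\log_2(4D)\rceil$.

**Proposition 1 (Pilot).** *Let $n>4D^2$ and $\kappa,\beta\in(0,1)$. There is a procedure that either abstains or returns a set $A\subseteq[n]$ with $|A|\ge n/(4\Lambda+4)$ and an orthogonal projector $W$ on $\mathbb R^A$ of rank at most $D^2$. If the states span at most $D$ dimensions, then with probability at least $1-\beta$ it returns a pair satisfying*

$$\sum_{i\in A}\Big\|\rho_i-\sum_{k\in A}W_{ik}\rho_k\Big\|^2=\operatorname{Tr}(W^\perp F_{AA})\le\kappa|A|.\tag{1}$$

*On every input it uses at most $nD^2P$ Echo tests, or alternatively $nD^3P$ SWAP tests, where $P$ is polynomial in $1/\kappa$ and $\log(n/\beta)$.*

The SWAP pilot fits the whole fidelity matrix. The Echo pilot first locates the large entries and isolates a set with average fidelity $O(f)$. A coarse fit then leaves $\exp(\widetilde O(D^2/f))$ candidate projectors. A batch of $\widetilde O(D^2f)$ Echo tests evaluates any one candidate. All candidates share the same batches, so $f$ cancels and selection costs $\widetilde O(D^4)$. Appendices A.2–A.4 give the proof.

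### 3.2 Reusable Pair Evidence

**Lemma 1 (Validation).** *Fix sets $A,A'$ and $N$ pairs of proxies $(z,z')$, where each $z$ is on $A$ with load at most $R\ge1$ and each $z'$ is on $A'$ with load at most $R'\ge1$. For arbitrary states and $u\in(0,1)$, $O(RR'u^{-2}\log(2N/\beta))$ tests of either kind estimate all $\langle z,z'\rangle$ within $u$ with probability at least $1-\beta$.*

A state is a proxy of load one on its own singleton. The lemma therefore also estimates the residual

$$\|\rho_i-z_i\|^2=1-2\langle\rho_i,z_i\rangle+\langle z_i,z_i\rangle.\tag{2}$$

### 3.3 Acquisition and Certification

**Algorithm 1** (given $D,\tau,\Delta,\delta$, with $n>4D^2$)

1. Set $\epsilon=\Delta/13$ and $U=[n]$.
2. While $|U|>4D^2$:
   - Run the pilot on $U$ with $\kappa=\epsilon^2/4$, and abstain if it does. For $i\in A$, put $z_i=\sum_kW_{ik}\rho_k$.
   - For each $z_i$ of load at most $4D^2$, estimate (2) within $\epsilon^2$. If the estimate is at most $2\epsilon^2$, keep $z_i$ and remove $i$ from $U$.
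   - Abstain if fewer than $|A|/2$ indices were removed.
3. For the remaining indices, use $z_i=\rho_i$ as proxies on $U$.
4. Estimate every $\langle z_i,z_j\rangle$ within $\epsilon$, and call the result $\widetilde F_{ij}$.
5. Form $G^-$ from pairs with $\widetilde F_{ij}-6\epsilon>\tau$ and $G^+$ from pairs with $\widetilde F_{ij}+6\epsilon\ge\tau$. Certify their components if they agree, and otherwise abstain.

Step 5 is the stopping rule of Anonymous (2027). When $n\le4D^2$ for Echo, or $n\le4D^3$ for SWAP, we replace steps 2–4 by direct estimation of every pair.

## 4 Certification and Measurement Complexity

### 4.1 Safe Certification

**Theorem 1 (Safety and cost).** *Algorithm 1 always uses at most $\widetilde O(n\min\{n,D^2\})$ Echo tests, or alternatively $\widetilde O(n\min\{n,D^3\})$ SWAP tests. For pure states of any dimension and any gaps, it certifies an incorrect partition with probability at most $\delta$. On admissible inputs, with probability at least $1-\delta$, it certifies $\mathcal C_\tau(F)$ and estimates every fidelity within $\Delta/2$.*

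The dimension assumption is needed only for completion. The proof is in Appendix A.1.

### 4.2 Optimal Measurement Complexity

**Theorem 2 (Adaptive lower bounds).** *There are constants $c,n_0,D_0>0$, depending only on $\tau$ and $\Delta$, such that for $n\ge n_0$ and $D\ge D_0$,*

$$C_{\rm Echo}(n,D)\ge c\,n\min\{n,D^2\},\qquad C_{\rm SWAP}(n,D)\ge c\,n\min\Big\{n,\frac{D^3}{\log^9n}\Big\}.$$

*The Echo bound also holds when computational-basis measurements of single states are free.*

Appendices B.1–B.4 contain the proof. For fixed $\tau,\Delta,\delta$, the two theorems match up to powers of $\log n$. In particular, over all admissible inputs, certifying the partition is as costly as recovering the whole graph, up to logarithms.

The next result shows that the savings require more than Q-Cert's triangle-inequality propagation.

**Proposition 2 (Limit of geometric propagation).** *For fixed $\tau,\Delta$, there are admissible inputs with $D=O(\log n)$ on which Q-Cert, with the computational basis as its menu, must test all $\binom n2$ pairs before certifying, whenever its confidence bounds are valid.*

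Algorithm 1 is near-linear on these inputs. The construction is in Appendix B.5.

## 5 Conclusion

At a fixed gap, pair tests certify a $D$-dimensional collection at a worst-case cost of about $D^2$ Echo tests or $D^3$ SWAP tests per state, until testing all pairs becomes cheaper. Both rates are optimal up to logarithms. We have not optimized the logarithms or the dependence on the gap, and our pilots use exhaustive search. Attaining these rates in polynomial time remains open.

## A Certification and Upper-Bound Proofs

### A.1 Validation and safe acceptance

We use the standard median argument. Suppose that one batch of tests gives estimates of $N$ quantities, each accurate with probability at least $3/4$. Then the medians over $O(\log(2N/\beta))$ independent batches are all accurate with probability at least $1-\beta$.

**Proof of Lemma 1.** Test a uniform pair $(k,l)\in A\times A'$. The outcome $y$ has mean $F_{kl}$ and $|y|\le1$. Thus $|A||A'|w_kw'_ly$ has mean $\langle z,z'\rangle$ and second moment at most $RR'$. Apply Chebyshev's inequality to batches of size $\lceil4RR'/u^2\rceil$ and take medians. □

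**Proof of Theorem 1.** The direct-estimation case follows from Hoeffding's inequality. Otherwise, each completed round removes at least a $1/(8\Lambda+8)$ fraction of $U$, so there are at most $K=O(\Lambda\log n)$ rounds. There are $O(Kn+K^2)$ calls to Proposition 1 and Lemma 1. Use fresh tests for each, and divide $\delta$ equally among them.

In one round, the terms $\langle\rho_i,z_i\rangle$ cost $\widetilde O(D^2)$ tests each, and all terms $\langle z_i,z_i\rangle$ together cost $\widetilde O(D^4)$. The final proxies have load at most $4D^2$ and live on at most $K+1$ sets. Step 4 therefore costs $\widetilde O(D^4)$. Since $n>4D^2$, Proposition 1 gives the stated totals.

Suppose that all validation estimates are accurate. Every retained proxy then has $\|\rho_i-z_i\|\le\sqrt3\epsilon\le2\epsilon$. Consequently,

$$|\widetilde F_{ij}-F_{ij}|\le\epsilon+4\epsilon+4\epsilon^2\le6\epsilon.$$

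The true graph lies between $G^-$ and $G^+$, so any certified partition is correct. This uses no assumption on dimension or gaps.

Now suppose also that the input is admissible and every pilot satisfies (1). At most $|A|/4$ rows have residual above $\epsilon^2$. Since $\|W\|^2\le D^2$, at most $|A|/4$ rows have load above $4D^2$. Hence no round abstains. Finally, $12\epsilon<\Delta$ implies $G^-=G^+$. □

### A.2 Fitting at several accuracies

Let $\mathcal F$ be the set of fidelity matrices of $n$ unit vectors in $\mathbb C^D$. In the rest of Appendix A, $\widetilde O$ also hides powers of $\log(2m/\beta)$ and $1/\kappa$.

**Lemma 2.** *Let $F\in\mathcal F$, let $q$ be a given distribution on $[n]^2$, and let $m\ge1$. With probability at least $1-\beta$, one can find $\widehat F\in\mathcal F$ satisfying*

*(a) $\mathbb E_q\big(\sqrt{F_{ik}}-\sqrt{\widehat F_{ik}}\big)^4\le1/m$, using $\widetilde O(nm)$ Echo tests; or*

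*(b) $\mathbb E_q(F_{ik}-\widehat F_{ik})^2\le1/m$, using $\widetilde O(nDm)$ SWAP tests.*

*Proof.* In case (a), let $X_{ik}=\sqrt{F_{ik}}$ and $\gamma=4$. In case (b), let $X=F$ and $\gamma=2$. Write $\mathcal X$ for the resulting class of matrices. Consider the dyadic accuracies $t\in[t_0,1/2]$, where $t_0$ is the largest power of two with $(4t_0)^2\le1/(2m)$.

An entry of $X$ can be estimated within $t$ using $\widetilde O(t^{-2})$ tests. In case (b), this is Hoeffding's inequality. In case (a), it follows from the Chernoff bound and $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$.

The class $\mathcal X$ has an entrywise $t$-cover of log-cardinality at most $Ht^{2-\gamma}$, where $H=\widetilde O(n)$ in case (a) and $H=\widetilde O(nD)$ in case (b). For (b), round each state to a $t/4$-net of the sphere. For (a), the Johnson–Lindenstrauss lemma gives vectors of norm at most two, in complex dimension $O(t^{-2}\log n)$, that preserve all inner products within $t/2$. Round them to a $t/8$-net of the radius-two ball.

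At each accuracy $t$, draw $\lceil Tt^2\rceil$ pairs from $q$ and estimate their entries within $t$. This costs $\widetilde O(T+m)$ tests in total, with all estimates accurate except with probability $\beta/2$. Return any $\widehat X\in\mathcal X$ that agrees with every estimate to its accuracy. Abstain if none exists.

A union bound gives $H'=\widetilde O(H)$ such that the following holds except with probability $\beta/2$. At every level $t$, each cover element $C$ with $|C-X|\le3t$ on the sampled pairs satisfies

$$q(|C-X|>3t)\le H't^{-\gamma}/T.$$

On those pairs $|\widehat X-X|\le2t$, so this applies to the cover element nearest $\widehat X$. Hence $q(|\widehat X-X|>4t)\le H't^{-\gamma}/T$, and

$$\mathbb E_q|\widehat X-X|^\gamma\le(4t_0)^\gamma+\sum_t(8t)^\gamma H't^{-\gamma}/T\le1/m$$

for a suitable $T=\widetilde O(Hm)$. □

### A.3 The SWAP pilot

Apply Lemma 2(b) with uniform $q$ and $m=D^2/\kappa^2$. Take $A=[n]$, and let $W$ project onto the range of $\widehat F$. Both $F$ and $\widehat F$ have rank at most $D^2$, so

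$$\operatorname{Tr}(W^\perp F)\le D\|W^\perp FW^\perp\|\le D\|F-\widehat F\|\le\kappa n.$$

The cost is $\widetilde O(nD^3)$.

### A.4 The Echo pilot

Identify the span of the states with a subspace of $\mathbb C^D$, and set $\eta=\big(\kappa/(328(4\Lambda+4))\big)^4$. Give each of the three measurement stages failure probability $\beta/3$. We argue on the event that they succeed.

**Locating large entries.** Apply Lemma 2(a) with uniform $q$ and $m=D^2/\eta^2$. The errors $e_{ik}=|\sqrt{F_{ik}}-\sqrt{\widehat F_{ik}}|$ satisfy

$$\sum e_{ik}^4\le\eta^2n^2/D^2,\qquad\sum e_{ik}^2\le\eta n^2/D.\tag{3}$$

Start with $B_0=[n]$. For $t=0,\dots,\Lambda$, score each $i\in B_t$ by $n^{-1}\sum_{k\in B_t}\widehat F_{ik}$. Let $A_t$ contain the $\lfloor n/(2\Lambda+2)\rfloor$ indices with the highest scores. Let $f_t$ be the smallest score in $A_t$, and put $B_{t+1}=B_t\setminus A_t$.

We have $|B_{t+1}|\ge n/2$. The inequality $\operatorname{Tr}S^2\ge(\operatorname{Tr}S)^2/D$, applied to the sum of the fitted states in $B_{t+1}$, gives

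$$\frac{n^2}{4D}\le\sum_{i,k\in B_{t+1}}\widehat F_{ik}\le f_tn^2.$$

Thus $1/(4D)\le f_t\le1$, and some $1\le t\le\Lambda$ has $f_t\ge f_{t-1}/2$. For this $t$, put $A=A_t$, $B=B_t$, and $f=f_t$. Then $\sum_{B^2}\widehat F\le2fn^2$.

From now on, restrict $F$ to $B\times B$, and define $b_{ik}=2\widehat F_{ik}+f$. Since $F_{ik}\le2\widehat F_{ik}+2e_{ik}^2$, (3) yields

$$\sum b_{ik}\le5fn^2,\qquad\sum F_{ik}\le5fn^2,\qquad\|(F-b)_+\|\le2\eta n/D,\tag{4}$$

where the positive part is entrywise. Put $d_i=n^{-1}\sum_{k\in B}F_{ik}$. If $i\in A$ and $d_i<f/4$, the triangle inequality gives $\sum_ke_{ik}^2\ge nf/4$. By (3), there are at most $16\eta n$ such indices.

**A coarse subspace.** Apply Lemma 2(a) again, with the same $m$ and with $q\propto b$, obtaining $F'$. Put $\lambda=\eta f/D$. By Cauchy–Schwarz and (4),

$$\sum b_{ik}\big(\sqrt{F_{ik}}-\sqrt{F'_{ik}}\big)^2\le5\lambda n^2.$$

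Entrywise, $|\min(F,b)-\min(F',b)|\le2\sqrt b\,|\sqrt F-\sqrt{F'}|$. Therefore

$$\|F-\min(F',b)\|\le n\sqrt{20\lambda}+2\eta n/D\le6n\sqrt\lambda.$$

Let $\overline F$ be the nearest matrix to $\min(F',b)$ among real positive semidefinite matrices of trace at most $n$. This convex set contains $F$, so $\|F-\overline F\|\le6n\sqrt\lambda$.

Let $Y$ project onto the eigenvectors of $\overline F$ with eigenvalue at least $\lambda n$. The squares of the other eigenvalues sum to at most $\lambda n^2$. Hence

$$\operatorname{rank}Y\le1/\lambda,\qquad\|Y^\perp FY^\perp\|\le7n\sqrt\lambda.\tag{5}$$

**A short list of projectors.** The space $\{V'\in\mathbb C^{B\times D}:YV'=V'\}$ has complex dimension at most $D/\lambda$. Choose a $\sqrt{\eta fn}$-net $\mathcal N$ of its ball of radius $\sqrt{20fn}$, with

$$\log|\mathcal N|\le\frac{2D^2}{\eta f}\log\big(1+2\sqrt{20/\eta}\big).\tag{6}$$

For $V'\in\mathcal N$, let $\rho'_i$ project onto its $i$th row $v'_i$, with $\rho'_i=0$ for a zero row. Write $(\rho'_i)_{i\in A}$ as the rows of a real $|A|\times D^2$ matrix, and let $W(V')$ project onto its column space. The algorithm can construct this list from $Y$. We claim that some member satisfies

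$$\operatorname{Tr}(W(V')^\perp F_{AA})\le290\eta^{1/4}n.\tag{7}$$

To prove this, let $M=n^{-1}\sum_{k\in B}\rho_k$, so that $\operatorname{Tr}M^2\le5f$. Draw a circular complex Gaussian vector $g$ with covariance $M$, and let $V$ have rows $v_i=\rho_ig$. Each $v_i$ is a multiple of $\psi_i$. With $Z_i=\sum_kY^\perp_{ik}\rho_k$,

$$\mathbb E\|Y^\perp V\|^2=\sum_i\langle Z_i,MZ_i\rangle.$$

On the space $\mathbb C^{D\times D}$, left multiplication by $M$ has Frobenius norm $\sqrt{D\operatorname{Tr}M^2}$. The operator $\sum_i|Z_i\rangle\langle Z_i|$ has the same Frobenius norm as the Gram matrix $Y^\perp FY^\perp$. Cauchy–Schwarz and (5) give

$$\mathbb E\|Y^\perp V\|^2\le\sqrt{5Df}\cdot7n\sqrt\lambda\le16\sqrt\eta\,fn.$$

The variable $\|v_i\|^2$ is exponential with mean $d_i$. Hence $\mathbb E\|V\|^2\le5fn$. Call $i\in A$ *short* if $\|v_i\|^2<\eta^{1/4}f$. The expected number of short indices is at most $16\eta n+4\eta^{1/4}n\le20\eta^{1/4}n$.

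By Markov's inequality, some $g$ makes all three quantities at most four times these bounds. For that $g$, choose $V'\in\mathcal N$ nearest to $YV$. Orthogonality gives $\|V-V'\|^2\le65\sqrt\eta\,fn$.

The squared distance between two rank-one projectors is twice the squared sine of their angle. Thus $\|\rho_i-\rho'_i\|^2\le2\min\{1,\|v_i-v'_i\|^2/\|v_i\|^2\}$, which also holds for $v'_i=0$. Separating the short indices gives

$$\sum_{i\in A}\|\rho_i-\rho'_i\|^2\le160\eta^{1/4}n+130\eta^{1/4}n.$$

Since $W(V')^\perp$ annihilates the matrix with rows $\rho'_i$, this proves (7).

**Selecting a projector.** Extend each listed $W$ by zero to $B\times B$. Draw $(i,k)$ from $q\propto b$ and take an Echo outcome $y$. Then $W_{ik}y/q_{ik}$ has mean $\operatorname{Tr}(WF)$.

For the analysis, split $y$ into indicators of disjoint events with probabilities $\min(F_{ik},b_{ik})$ and $(F_{ik}-b_{ik})_+$. By (4), the first part of the estimator has second moment at most

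$$\|W\|^2\sum b_{ik}\le5D^2fn^2.$$

The second part has expected absolute value at most $\|W\|\,\|(F-b)_+\|\le2\eta n$.

Average a batch of $\lceil40D^2f/\eta^2\rceil$ tests. The first part is within $\eta n$ of its mean with probability at least $7/8$. The second has absolute value at most $16\eta n$ with probability at least $7/8$. The total error is thus at most $19\eta n$ with probability at least $3/4$.

By (6) and the median argument, $\widetilde O(D^2f\cdot D^2/f)=\widetilde O(D^4)$ tests achieve this accuracy for the whole list. Return the projector with the largest estimate. By (7), it satisfies

$$\operatorname{Tr}(W^\perp F_{AA})\le290\eta^{1/4}n+38\eta n\le\kappa|A|.$$

The total cost is $\widetilde O(nD^2+D^4)=\widetilde O(nD^2)$. The bounds on $f$ and $\operatorname{rank}Y$ depend only on the fitted matrices, so this cost bound holds for every input. This completes Proposition 1. □

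## B State Families and Lower Bounds

### B.1 Equiangular states

Choose a prime $p\in[D/4,D-1]$, and put $N=p^2+p+1$. By Singer (1938), there is a set $S\subset\mathbb Z_N$ of size $p+1$ in which every nonzero residue occurs exactly once as a difference. Following Xia et al. (2005), define

$$|\phi_a\rangle=(p+1)^{-1/2}\sum_{x\in S}e^{2\pi\mathrm iax/N}|x\rangle,\qquad a\in\mathbb Z_N.$$

Expanding the squared overlap shows that distinct states have fidelity $p/(p+1)^2$. This is below $\tau-\Delta$ for large $D$. All these states have the same computational-basis distribution.

Let $K=\min\{N,\lfloor n/2\rfloor\}\ge8$. Give the first $K$ inputs distinct labels $a$, and give each other input an independent uniform label from these $K$. The target groups equal labels. Each pair test can be simulated from one equality query on labels.

Fix $i>K$, and condition on all other labels and all random coins. Follow the execution in which every query involving $i$ answers "different". Its first $\lfloor K/8\rfloor$ such queries cover at most $K/8$ labels. If it stops without further such queries, its output is correct for at most one additional label. The probability of a correct output with at most $K/8$ queries involving $i$ is therefore at most $1/4$.

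A reliable algorithm is correct with probability at least $1/2$, so it makes at least $K/32$ queries involving $i$ in expectation. Each query involves two indices. Summing over $i>K$ gives expected cost at least $nK/128$, which proves the Echo bound in Theorem 2.

### B.2 An inequality for adaptive sums

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_m$ be martingale differences with conditional second moments at most $\sigma^2/m$. Let $\nu_t$ be predictable labels in a finite set $\mathcal I$. For any fixed $c:\mathcal I^j\to\mathbb R$, $j\ge1$, and $p\ge2$,*

$$\mathbb E\Big(\sum_{t_1<\dots<t_j}c(\nu_{t_1},\dots,\nu_{t_j})\zeta_{t_1}\cdots\zeta_{t_j}\Big)^2\le\Big(\frac{ep\sigma^2}{j}\Big)^j\|c\|_p^2,$$

*where $\|c\|_p$ is the $\ell_p$ norm of the coefficient array.*

*Proof.* Fix $b>0$. For each word $\omega$ over $\mathcal I$ of length $r\le j$, define

$$X_t(\omega)=b^r\sum_{t_1<\dots<t_{j-r}\le t}c(\nu_{t_1},\dots,\nu_{t_{j-r}},\omega)\zeta_{t_1}\cdots\zeta_{t_{j-r}}.$$

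Then $\|X_0\|_p=b^j\|c\|_p$. Coordinates of length $j$ are constant, and the others satisfy

$$X_t(\omega)-X_{t-1}(\omega)=b^{-1}\zeta_tX_{t-1}(\nu_t\omega).$$

Prepending $\nu_t$ is injective, so $\|X_t-X_{t-1}\|_p\le|\zeta_t|\,\|X_{t-1}\|_p/b$.

The function $G(x)=\|x\|_p^2$ satisfies $G(x+y)\le G(x)+\langle\nabla G(x),y\rangle+(p-1)\|y\|_p^2$ (Dümbgen et al., 2010). The linear term has conditional mean zero. Iterating gives

$$\mathbb E\|X_m\|_p^2\le e^{p\sigma^2/b^2}b^{2j}\|c\|_p^2.$$

Take $b^2=p\sigma^2/j$ and read off the empty-word coordinate. □

### B.3 One row resembles independent noise

Call a distribution on complex unit vectors *$d$-spread* if independent samples satisfy $\Pr(|\langle g,g'\rangle|\ge u)\le2e^{-du^2}$ for all $u\ge0$. Let $\pi$ be the exponential distribution of mean one, and put $a(\xi)=\theta\min\{\xi,L\}$ with $\theta>0$.

In the *row experiment*, an observer is shown independent standard complex Gaussian vectors $x_1,\dots,x_N$. It makes $m$ adaptive queries. A query to $k$ returns a fresh sign with mean $a(\xi_k)$. There are two models:

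- Under $P$, $\xi_k=|\langle g,x_k\rangle|^2$ for one hidden $d$-spread vector $g$, independent of the $x_k$.
- Under $Q$, the $\xi_k$ are independent samples from $\pi$, independent of the $x_k$.

**Lemma 4.** *Let $L$ be a sufficiently large even integer, and suppose that*

$$\theta L\le\tfrac12,\qquad Nm^2\le e^L,\qquad L^7\le d\le e^L,\qquad\sigma^2:=2m\theta^2L^2\le d/L^7.$$

*Then the joint laws of the vectors $x_k$, the observer's coins, and the transcript under $P$ and $Q$ have total variation distance $O(L^{-1/2})$.*

*Proof.* Fix the observer's coins.

**Expanding the likelihood ratio.** Condition first on the $x_k$. Under $Q$, let $\ell_{k,t}$ be the posterior density of $\xi_k$ relative to $\pi$ after $t$ queries. The likelihood ratio of the transcript is

$$R=\mathbb E_g\prod_k\ell_{k,m}(|\langle g,x_k\rangle|^2).$$

Suppose that query $t$ selects $k$ and returns $y_t$. Write $\bar a_t=\int a\,\ell_{k,t-1}\,d\pi$. Bayes' rule gives

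$$\ell_{k,t}=\ell_{k,t-1}+\zeta_th_t,\qquad\zeta_t=\frac{\theta Ly_t}{1+y_t\bar a_t},\qquad h_t=\ell_{k,t-1}\frac{a-\bar a_t}{\theta L}.$$

Under $Q$, $\zeta_t$ has conditional mean zero and conditional second moment $\theta^2L^2/(1-\bar a_t^2)\le\sigma^2/m$. Also, $\int h_t\,d\pi=0$ and $|h_t|\le\ell_{k,t-1}$.

Let the label $\nu_t$ record $k$ and its previous numbers of positive and negative outcomes. It determines $h_t$, and there are at most $Nm^2\le e^L$ labels. Expanding the product gives $R=1+\sum_{j\ge1}R_j$, where $R_j$ is the sum in Lemma 3 with coefficients

$$c_j(\nu^1,\dots,\nu^j)=\mathbb E_g\prod_{l=1}^jh^{(l)}(|\langle g,x_{k_l}\rangle|^2).$$

Here $\nu^l$ specifies $k_l$ and $h^{(l)}$. The coefficient is set to zero unless the $k_l$ are distinct.

**Two bounds on the updates.** Each posterior $\ell$ is constant on $[L,\infty)$, and $\log\ell$ is $m$-Lipschitz because $2\theta\le1$. Integrating over an interval of length $1/m$ starting at a maximizer in $[0,L]$ gives $\|\ell\|_\infty\le me^{L+2}$. Splitting at $L$ gives $\int\ell e^{\xi/L}d\pi\le e/(1-1/L)$. Every possible update $h$ therefore satisfies

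$$\|h\|_\infty\le e^{2L},\qquad\int|h(\xi)|e^{\xi/L}\,d\pi\le2e.\tag{8}$$

**A Gaussian cancellation.** Fix unit vectors $g_1,\dots,g_L$. Put $\mu=\max_{r\ne r'}|\langle g_r,g_{r'}\rangle|$ and $\mu_0=1/(2L^2)$. We claim that $\mu\le\mu_0$ implies

$$\Big|\mathbb E_x\prod_{r=1}^Lh(|\langle g_r,x\rangle|^2)\Big|\le(16L^2\mu)^L.\tag{9}$$

The case $\mu=0$ follows from independence. Otherwise, the vector $(\langle g_r,x\rangle)_r$ has covariance $I+E$, with $\|E\|_{\rm op}\le L\mu$. For complex $w$ with $|w|\le\mu_0/\mu$, define

$$p_w(z)=\frac{\exp(-z^*(I+wE)^{-1}z)}{\det(I+wE)},\qquad\Phi(w)=\int_{\mathbb C^L}p_w(z)\prod_rh(|z_r|^2)\,dz,$$

where Lebesgue measure is normalized so that $\int p_0=1$. The expectation in (9) is $\Phi(1)$.

On this disk, $\|wE\|_{\rm op}\le1/(2L)$. Hence $|\det(I+wE)|\ge1/2$ and $\|(I+wE)^{-1}-I\|_{\rm op}\le1/L$. It follows that $|p_w(z)|\le2p_0(z)e^{\|z\|^2/L}$. By (8), $\Phi$ is holomorphic and bounded by $2(2e)^L$.

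The Gaussian heat equation is $\partial_wp_w=\sum_{r\ne r'}E_{rr'}\partial_{z_r}\partial_{\bar z_{r'}}p_w$. Each term of $\Phi^{(k)}(0)$ thus applies $2k$ derivatives to the product density $p_0$. If $k<L$, some coordinate receives at most one derivative. Its integral vanishes, by $\int h\,d\pi=0$ if it receives none and by oddness if it receives one.

So $\Phi$ has a zero of order at least $L$. The Schwarz lemma gives $|\Phi(1)|\le2(2e)^L(\mu/\mu_0)^L$, which implies (9).

**Low degrees.** Let $j\le J:=d/(12L^6)$. Express the $L$th power of one coefficient using independent copies $g_1,\dots,g_L$ of $g$. The vectors $x_{k_l}$ are independent, so (8) and (9) give

$$\mathbb E_xc_j^L\le(16L^2)^{Lj}\,\mathbb E\mu^{Lj}+e^{2L^2j}\Pr(\mu>\mu_0).$$

The spread condition gives $\Pr(\mu\ge u)\le L^2e^{-du^2}$, and hence $\mathbb E\mu^{Lj}\le L^2(Lj/d)^{Lj/2}$. Since $d\mu_0^2\ge3L^2j$, the second term is at most $L^2e^{-L^2j}\le L^2d^{-Lj/2}$. Therefore

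$$\mathbb E_xc_j^L\le2L^2(256L^5j/d)^{Lj/2}.$$

Sum over the at most $e^{Lj}$ coefficients. As $L$ is even, Jensen's inequality gives $\mathbb E_x\|c_j\|_L^2\le6(256e^2L^5j/d)^j$. Applying Lemma 3 with $p=L$, conditionally on the $x_k$, now yields

$$\mathbb E_QR_j^2\le6(256e^3L^6\sigma^2/d)^j\le6(256e^3/L)^j.\tag{10}$$

**High degrees.** Fix the $x_k$ and $g$, and put $u_{k,t}=\ell_{k,t}(|\langle g,x_k\rangle|^2)-1$. For complex $w$ with $|w|=2$, let $\varphi(u)=1+2\operatorname{Re}(w)u+8u^2$. For all real $u$,

$$|1+wu|^2\le\varphi(u),\qquad(1+u)^2\le4\varphi(u).$$

The second inequality follows from $31u^2-18|u|+3>0$. Since $|h_t|\le\ell_{k,t-1}$, one query multiplies the conditional expectation of $\prod_k\varphi(u_{k,t})$ by at most $1+32\sigma^2/m$. Hence

$$\mathbb E_Q\prod_k|1+wu_{k,m}|^2\le e^{32\sigma^2}.$$

By Parseval's identity on $|w|=2$, the coefficient of $w^j$ in $\prod_k(1+wu_{k,m})$ has second moment at most $4^{-j}e^{32\sigma^2}$. Its average over $g$ is $R_j$, so the same bound holds for $\mathbb E_QR_j^2$.

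Combining this with (10) gives

$$\mathbb E_Q|R-1|\le\sqrt6\sum_{j\ge1}(256e^3/L)^{j/2}+2^{1-J}e^{16\sigma^2}=O(L^{-1/2}).$$

For the last term, $J\log2-16\sigma^2\ge(d/L^6)\big((\log2)/12-16/L\big)\ge L/20$ when $L$ is large. □

### B.4 Two impostors hide an edge

We prove the SWAP bound in Theorem 2. Let $C$ be a large constant depending on $\tau,\Delta$. If $D<C\log^7n$ or $D>\sqrt n$, the bound follows from Appendix B.1. Assume that $D$ lies between these values. All limits below are as $n\to\infty$.

**State construction.** Fix $\alpha\in(0,1/6)$ with $(1-6\alpha)^2\ge\tau+\Delta$. Put $d_2=\lfloor D/2\rfloor$ and $d_1=\lfloor\alpha^2d_2\rfloor$. On $\mathbb C^{d_1}\oplus\mathbb C^{d_2}\oplus\mathbb C|0\rangle$, define

$$\Sigma=d_2^{-1}\operatorname{diag}(\alpha^{-1}I_{d_1},I_{d_2},0).$$

An *ordinary* state is $\psi=\Sigma^{1/2}x/\|\Sigma^{1/2}x\|$ for a standard complex Gaussian $x$. The *scale* of a state $\phi$ is $s=\langle\phi|\Sigma|\phi\rangle\le1/(\alpha d_2)$, and its *direction* is the unit vector $g=\Sigma^{1/2}\phi/\sqrt s$.

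To draw an *impostor*, sample $s$ from the scale distribution of an ordinary state. Independently draw a uniform unit vector $v$ in the first block, and take

$$|\chi\rangle=\sqrt{\alpha d_2s}\,|v\rangle+\sqrt{1-\alpha d_2s}\,|0\rangle.$$

This state has scale exactly $s$.

For either type, conditional on $s$, the direction has fixed block norms and independent uniform directions within the blocks. Uniform unit vectors in $\mathbb C^k$ satisfy $\Pr(|\langle v,v'\rangle|\ge u)=(1-u^2)^{k-1}$ for $0\le u\le1$. The overlap of two conditional directions is a convex combination of their block overlaps. Both conditional laws are therefore $d$-spread with $d=d_1-1$.

Let $H_0$ consist of $n$ independent ordinary states. Let $H_{ij}$ replace states $i,j$ by independent impostors. Take $L$ to be the smallest even integer at least $3\log n$, and set

$$\theta=\frac2{\alpha d_2},\qquad m=\min\Big\{n,\Big\lfloor\frac d{2\theta^2L^9}\Big\rfloor\Big\}=\Omega\Big(\min\Big\{n,\frac{D^3}{\log^9n}\Big\}\Big).$$

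These parameters satisfy Lemma 4 with $N=n-2$.

**The partitions differ.** The fidelity between an ordinary state $\psi_k$ and another state with scale $s$ and direction $g$ is

$$F=r_k\,\theta|\langle g,x_k\rangle|^2,\qquad r_k=\frac{s}{\theta\|\Sigma^{1/2}x_k\|^2}.\tag{11}$$

Except with probability $ne^{-\Omega(D)}+n^2e^{-L}=o(1)$, all ordinary states have $\|\Sigma^{1/2}x_k\|^2\ge1/2$, and all squared inner products in (11) are at most $L$. On this event, $r_k\le1$ and all these fidelities are at most $\theta L=o(1)$.

For an ordinary state, $d_2s=d_2x^*\Sigma^2x/(x^*\Sigma x)$ tends in probability to $2/(1+\alpha)$. Thus both impostors have $\alpha d_2s\le3\alpha$ with probability $1-o(1)$, and their fidelity is then at least $(1-6\alpha)^2$.

Both ensembles are therefore admissible with probability $1-o(1)$. The graph is then empty under $H_0$ and has the single edge $\{i,j\}$ under $H_{ij}$.

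**The transcripts are close.** Let $\mathcal E_{ij}$ be the event that the algorithm certifies the all-singleton partition, never tests $(i,j)$, and makes at most $m$ tests involving each of $i$ and $j$. We claim that

$$|\Pr_{H_0}(\mathcal E_{ij})-\Pr_{H_{ij}}(\mathcal E_{ij})|=o(1).\tag{12}$$

Stop the algorithm before any test that would violate these restrictions. For tests between $i$ or $j$ and another index $k$, replace the mean (11) by $\min\{1,r_k\}\,a(|\langle g,x_k\rangle|^2)$. This changes the experiment only on the exceptional event above.

Condition on the two scales, whose joint law is the same in both ensembles. An observer who knows $(x_k)_{k\ne i,j}$ can simulate a test on $(i,k)$: with probability $\min\{1,r_k\}$ it makes a row query, and otherwise it returns a fair sign. It can simulate all tests not involving $i$ from the visible vectors and its own coins. Unused row queries can be padded.

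Lemma 4 therefore lets us replace row $i$ by model $Q$ at a cost of $o(1)$ in total variation. We then replace row $j$ in the same way. The resulting experiment is identical for $H_0$ and $H_{ij}$, which proves (12).

**Counting tests.** Suppose that a reliable algorithm has worst-case expected cost $T\le nm/100$. Consider an admissible input with an empty graph and a uniform pair $\{i,j\}$. The algorithm is correct with probability at least $1/2$. It tests that pair with probability at most $T/\binom n2\le0.03$. Each endpoint is involved in more than $m$ tests with probability at most $2T/(nm)\le0.02$.

Averaging over $H_0$ gives a fixed pair with $\Pr_{H_0}(\mathcal E_{ij})\ge0.43-o(1)$. Reliability gives $\Pr_{H_{ij}}(\mathcal E_{ij})\le1/4+o(1)$. This contradicts (12), so $T>nm/100$ and Theorem 2 follows. □

### B.5 Triangle propagation in logarithmic dimension

**Proof of Proposition 2.** Choose states with independent uniform amplitudes $\pm D^{-1/2}$. By Hoeffding's inequality, some choice with $D=O(\log n)$ has all off-diagonal fidelities below $\min\{\tau-\Delta,1-\tau\}$. Its target consists of singletons, so Q-Cert must exclude every pair.

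All states have the same computational-basis distribution. Q-Cert's reusable bound dominates the squared Bhattacharyya coefficient of the two outcome distributions, so it equals one whenever the confidence bounds are valid.

Every Fubini–Study distance between distinct states exceeds $\arccos\sqrt{1-\tau}$ and is at most $\pi/2$. A reverse triangle inequality through a third state therefore gives a distance lower bound smaller than

$$\pi/2-\arccos\sqrt{1-\tau}=\arccos\sqrt\tau.$$

This never excludes an edge. Every pair must be tested directly. □

## C Related Work

**Quantum kernel acquisition.** The task, the separation of a pilot from independent validation, and the confirmed and possible graphs follow Anonymous (2027). Naveh et al. (2021) use the rank bound $D^2$ for kernel completion. Thanasilp et al. (2024) and Miroszewski et al. (2024) analyze the shots needed to resolve concentrated kernel values. We know of no earlier matching bounds in $n$ and $D$ for adaptive pair tests.

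**Low-rank matrix recovery.** Adaptive completion and positive semidefinite approximation are studied by Krishnamurthy & Singh (2013), Musco & Woodruff (2017), and Bakshi et al. (2020). Negahban & Wainwright (2012) give optimal Frobenius-error rates under noise. Our task needs control of individual entries. As a classical consequence of Theorem 2, estimating every entry of a correlation matrix of rank at most $r$ to small constant error from adaptive unbiased sign samples takes $\widetilde\Omega(n\min\{n,r^{3/2}\})$ samples in the worst case.

**Sources of the techniques.** Lemma 2 combines the Occam argument of Blumer et al. (1987) with random projections, as used for margins by Arriaga & Vempala (2006). Appendix B.1 combines known equiangular states with the familiar cost of learning a partition from equality queries (Reyzin & Srivastava, 2007).

The martingales in Lemma 3 come from Girish et al. (2021), who control them by induction and a union bound. We place them in one $\ell_p$ norm. This gives the factor $j^{-j}$ needed in (10), matching the degree dependence that Sherstov et al. (2021) obtain for ordinary decision trees. Inequality (9) is a variant of Gaussian product-moment bounds such as those of Soulier (2001), with a weighted $L^1$ norm to accommodate concentrated posteriors.

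**Scope of the guarantees.** The bounds are worst-case and concern one-bit tests on pairs of input states. They are consistent with Q-Cert's savings on structured families with informative bases. Richer access can also be cheaper: with random-basis measurements in a known $D$-dimensional space, $O(\sqrt D)$ copies estimate one overlap to constant accuracy (Anshu et al., 2022). Our lower bounds do not apply to such measurements, or to coherent use of the preparation circuits.
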